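# UNDETECTABLE DISTILLATION OF PARITIES: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ghazi, Manurangsi and Steinke showed that, under the Planted XOR assumption, a parity function can be extracted from every efficient and sufficiently accurate server using queries that look honest. Their proof uses two query blocks, a two-stage decoder, and concentration bounds for dependent random variables. We prove the same theorem with one block of queries and a majority vote. The analysis consists of a hybrid argument and a symmetry argument, and it imports no earlier result. With the same assumption and the same number of queries, it also raises the tolerated error rate from $d^{-1/2-\varepsilon}$ to $o(d^{-\varepsilon/10})$.

## 1 INTRODUCTION

A server that offers query access to a model may try to prevent *distillation* by corrupting some of its answers. It must stay accurate for honest clients, but it may study an entire batch of queries before deciding where to put its errors. An attacker therefore has two tasks: its queries must pass as honest, and its decoder must survive deliberately placed errors.

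Ghazi et al. (2027) formalized this contest, building on Canetti & Karchmer (2021) and Karchmer (2023). Their main technical theorem (Theorem 7.2) shows that both tasks can be accomplished when the model is a parity on $d$ bits. That theorem is our subject. We do not revisit their other results.

Most of their proof is spent correcting *every* sufficiently small set of errors. However, an efficient server can only use error sets that it is able to find. This suggests a question: *Does the assumption that hides the attack also prevent the server from aiming its errors?*

## 2 Our Contributions

We show that it does, which removes the need for an elaborate decoder.

**A Simpler Attack (§4).** For each coordinate $j$, the attacker hides a few disjoint sets of queries that sum to the unit vector $e_j$. The answers on each set add up to a vote for the $j$-th coefficient, and the attacker takes the majority.

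**A Simpler Analysis (Appendix B).** The server cannot distinguish the real batch from one containing a very large number of sets that *all* sum to $e_j$. In that batch the sets are interchangeable, and the server's errors can reach only a small fraction of them. So the few sets used for voting are mostly untouched.

**Better Parameters (Appendix B.4).** The same proof handles larger error rates and a wider range of Planted XOR parameters. Both extensions were left open in Appendix F.7 of Ghazi et al. (2027).

Appendix A credits the earlier ideas that we use and compares the two proofs. Appendix B contains the complete proof.

## 3 Formal Problem: The Distillation Game for Parities

Vectors and labels are added modulo 2, and logarithms are in base 2. The model is $h_a(x)=\langle x,a\rangle$ for a secret $a\in\{0,1\}^d$. Honest queries are i.i.d. uniform on $\{0,1\}^d$. We need only the one-round case of the game of Ghazi et al. (2027).

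**Definition 3.1** (One-Round Game and $\alpha$-Accuracy)**.** *The adversary sends a matrix $X\in\{0,1\}^{n\times d}$ whose rows $x_1,\dots,x_n$ are its queries. The server, which knows $a$ and may be stateful and randomized, returns $y\in\{0,1\}^n$. The adversary outputs $\hat a\in\{0,1\}^d$. The server's* error set *is*

$$E=\{i\in[n]: y_i\neq\langle x_i,a\rangle\}.$$

*The server is* $\alpha$-accurate *if, for every $a$, we have $\mathbb E|E|\le\alpha n$ when $X$ is uniform.*

The adversary's *risk* is the probability that $h_{\hat a}$ and $h_a$ disagree on a fresh uniform input. It is at most $\mathbb P[\hat a\ne a]$.

**Efficiency.** Efficient means polynomial time in $d$. Two distributions are *indistinguishable*, written $\approx$, if every polynomial-size randomized circuit distinguishes them with advantage $\mathrm{negl}(d)$. A distinguisher may thus have $a$ hardwired, as it does in the original proof (Ghazi et al., 2027, Lemma F.4). For each polynomial size bound, one negligible function serves all circuits of that size: take the best circuit for each $d$. Our negligible terms are therefore uniform over hardwired values, and we may sum polynomially many of them.

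## 4 An Undetectable Attack

**Setup.** Let $N,w,t$ be polynomially bounded, efficiently computable positive integer functions of $d$, with $t\le N$. Let $\mathcal U$ be the uniform distribution on $\{0,1\}^{N\times w}$. For $c\in\{0,1\}^w$, define $\mathcal P_c$ as follows. Choose a uniform $t$-element set $I\subseteq[N]$, and output a matrix $Z\in\{0,1\}^{N\times w}$ that is uniform subject to its rows satisfying $\sum_{i\in I}Z_i=c$.

**Definition 4.1** (Planted XOR Assumption (Agrawal et al., 2024; Christ & Gunn, 2024))**.** *The assumption $\mathrm{XOR}(N,w,t)$ is that $\mathcal P_0\approx\mathcal U$.*

Deleting columns shows that $\mathrm{XOR}(N,w,t)$ implies $\mathrm{XOR}(N,d,t)$ whenever $w\ge d$. We only use $w=d$.

**Theorem 4.2** (Undetectable Distillation by Majority Vote)**.** *Let $r=\lceil\log^2 d\rceil$. Suppose that $rdt\le N$ for large $d$, and assume $\mathrm{XOR}(N,d,t)$. There is an efficient adversary that makes $n=2N$ queries in one round and has the following properties.*

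1. ***Distillation:*** *For every efficient $\alpha$-accurate server and every $a\in\{0,1\}^d$,*
$$\mathbb P[\hat a\neq a]\le 64\,\alpha t+\mathrm{negl}(d).$$
2. ***Undetectability:*** *Its queries are indistinguishable from $n$ honest queries.*

Ghazi et al. (2027) write their assumption as $\mathrm{XOR}_{n^{1-\Theta(\varepsilon)},n^{\Theta(\varepsilon)}}$. The instance they use has $d^{1+1.7\varepsilon}$ rows, $d^{1+\varepsilon}+d$ columns and sparsity $d^{\varepsilon/10}$ (their Section 7 and Appendix F.2). Their theorem is thus the following special case, in which we also suppress rounding.

**Corollary 4.3** (Theorem 7.2 of Ghazi et al. (2027))**.** *Fix $\varepsilon\in(0,1/2)$ and assume $\mathrm{XOR}(d^{1+1.7\varepsilon},\,d^{1+\varepsilon}+d,\,d^{\varepsilon/10})$. There is an efficient adversary whose single batch of $2d^{1+1.7\varepsilon}$ queries is indistinguishable from an honest batch. Against every efficient $d^{-1/2-\varepsilon}$-accurate server, stateful and randomized ones included, and for every $a$, it recovers $a$ with probability $1-o(1)$ and has risk $o(1)$.*

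**Construction.** For *targets* $c_1,\dots,c_k\in\{0,1\}^d$ with $kt\le N$, let $\mathrm{Plant}(c_1,\dots,c_k)$ be the following distribution on tuples $(X,I_1,\dots,I_k)$. Choose a uniform sequence of pairwise disjoint $t$-element sets $I_1,\dots,I_k\subseteq[2N]$. Then choose $X\in\{0,1\}^{2N\times d}$ uniformly subject to

$$\sum_{i\in I_s}x_i=c_s\qquad\text{for all } s\in[k].$$

Because the sets are disjoint, $X$ can be sampled by drawing a uniform matrix and overwriting one row in each set. Reordering the targets merely reorders the sets.

The adversary proceeds as follows.

1. Sample from $\mathrm{Plant}$ with $rd$ targets, namely $r$ copies of each unit vector $e_1,\dots,e_d$.
2. Send $X$ to the server and receive $y$.
3. For each $j$, let $\hat a_j$ be the majority of the $r$ *votes* $\sum_{i\in I}y_i$, where $I$ ranges over the sets with target $e_j$. Break ties arbitrarily.

**Analysis Overview.** A set $I$ with target $e_j$ that avoids $E$ votes correctly, since then

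$$\sum_{i\in I}y_i=\Big\langle\sum_{i\in I}x_i,\;a\Big\rangle=a_j. \tag{4.1}$$

The server may have enough errors to spoil all $r$ votes for a coordinate, so we must show that it cannot locate them. The tool is Lemma B.2: planting further sets is undetectable *even by a test that is shown the sets already planted*. It lets us keep the $r$ sets for one coordinate in view while replacing all the others with about $N/t$ sets having the same target.

## 5 Conclusion & Discussion

One indistinguishability lemma gives both undetectability and robustness. The resulting attack succeeds whenever $\alpha t=o(1)$, that is, whenever a typical set of $t$ honest queries contains $o(1)$ errors in expectation. We leave open what can be achieved for constant $\alpha$, where the goal or the accuracy requirement has to be changed (Appendix B.4).

### AI USE STATEMENT

The proof and the text were produced by an AI model. They have not been formally verified.

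### REPRODUCIBILITY STATEMENT

Definition 4.1 is the only unproved hypothesis. Sections 3 and 4 and Appendix B suffice to check the result.

## A Related Work

**Covert Learning.** Canetti & Karchmer (2021) learn parities with pseudorandom queries, and Karchmer (2023) applies such learners to model extraction. Evaluating a corrupted linear function by splitting the input into random summands and voting is the self-correction method of Blum et al. (1993).

**Hidden Sums.** Shuffling the additive shares of several vectors is the split-and-mix technique of Ishai et al. (2006). Gascón et al. (2024) study a computational version through multi-disjoint syndrome decoding, and our query distribution is of this kind. Christ & Gunn (2024, Lemma 8) show under Planted XOR that many, possibly overlapping, zero-sum sets can be hidden. Lemma B.2 is an elementary counterpart for disjoint sets, with arbitrary targets and some sets revealed. Both of our lemmas use standard reduction techniques.

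**Computationally Bounded Errors.** The principle that secret shuffling makes an efficient adversary's errors behave randomly goes back to Lipton (1994). Ostrovsky et al. (2007) use it for local decoding. Alrabiah et al. (2024) use a statistical relative of our symmetry step, viewing a decoder's parity checks as a random sample from a much larger family of valid checks. Here the larger family is absent from the real attack and is planted only in the analysis.

### A.1 Comparison with the Proof of Ghazi et al. (2027)

Theirs is the only earlier proof of Corollary 4.3 that we know. We keep two of its ideas: voting with sparse sums that equal unit vectors, as in their first block, and bounding $|E|$ by indistinguishability and Markov's inequality, as in their Lemma F.4.

They treat the positions of the errors as worst-case. Their first vote is therefore only guaranteed to recover most coordinates, and a second block repairs the rest. Our new step is to show that, with disjoint sets, the first vote already recovers all of them.

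| | Ghazi et al. (2027), Appendix F | This paper |
|---|---|---|
| Queries | Two blocks, each sampled from the kernel of a sparse matrix and then perturbed | A uniform matrix with one row overwritten per set |
| Decoder | Majority, substitution, second majority | Majority |
| Intermediate statements | Six lemmas and two decoding theorems | Two lemmas |
| Outside tools | Christ & Gunn (2024, Lemma 8), the bound of Janson (2004), Chernoff, Markov | Markov |
| Error rate, at the same parameters | $d^{-1/2-\varepsilon}$ | Any $o(d^{-\varepsilon/10})$ |

## B Proofs from Section 4 – An Undetectable Attack

### B.1 Parameters

Assume $\mathrm{XOR}(N,d,t)$, and let $m=\lfloor N/t\rfloor$ be the largest number of targets allowed in $\mathrm{Plant}$. Then $m\ge rd$ and $m\ge N/(2t)$.

### B.2 Undetectability

**Lemma B.1** (Any Target Can Be Hidden)**.** *For every $c\in\{0,1\}^d$, we have $\mathcal P_c\approx\mathcal U$.*

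*Proof.* Fix an efficient test, and let $\delta(v)$ be its acceptance probability on $\mathcal P_v$ minus its acceptance probability on $\mathcal U$. Consider a second test that adds $c$ to a uniformly random row and then runs the first.

This operation preserves $\mathcal U$. Whatever the hidden set is, the chosen row lies in it with probability $\theta=t/N$, so the operation turns $\mathcal P_0$ into the mixture $\theta\mathcal P_c+(1-\theta)\mathcal P_0$. Applying the assumption to the two tests shows that $\delta(0)$ and $\theta\delta(c)+(1-\theta)\delta(0)$ are both negligible. Since $1/\theta\le N$, so is $\delta(c)$. □

**Lemma B.2** (Further Sets Are Invisible)**.** *Let $0\le \ell\le k\le m$, and let $c_1,\dots,c_k$ be any targets. The distributions of $(X,I_1,\dots,I_\ell)$ under $\mathrm{Plant}(c_1,\dots,c_\ell)$ and under $\mathrm{Plant}(c_1,\dots,c_k)$ are indistinguishable.*

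*Proof.* Since $m$ is polynomially bounded, it suffices to compare $s$ targets with $s+1$ targets, for $\ell\le s<k$. Given a challenge $Z\in\{0,1\}^{N\times d}$, sample $(X,I_1,\dots,I_s)$ from $\mathrm{Plant}(c_1,\dots,c_s)$. There are $2N-st\ge N$ positions outside these sets. Conditioned on the sets and the rows inside them, the rows at those positions are i.i.d. uniform. Choose a uniform injection $\varphi$ from $[N]$ into those positions, and replace row $\varphi(i)$ of $X$ by $Z_i$ for every $i\in[N]$.

If $Z\leftarrow\mathcal U$, the distribution is unchanged. If $Z\leftarrow\mathcal P_{c_{s+1}}$ with hidden set $I$, then $I_{s+1}:=\varphi(I)$ is a uniform $t$-element set disjoint from $I_1,\dots,I_s$, and $X$ is uniform subject to all $s+1$ constraints. This is $\mathrm{Plant}(c_1,\dots,c_{s+1})$.

The reduction knows $(X,I_1,\dots,I_\ell)$ in both cases, so Lemma B.1 completes the proof. □

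With no targets, $X$ is uniform. Taking $\ell=0$ therefore proves part 2 of Theorem 4.2.

### B.3 Exact Recovery

*Proof of Theorem 4.2, part 1.* Fix the server and $a$. Given $X$, an efficient test with $a$ hardwired can run the server and compute $E$. For $j\in[d]$, let $F_j$ be the event

$$|E|\le m/16\quad\text{and}\quad E\text{ meets at least }r/2\text{ of the }r\text{ sets that vote on }a_j .$$

By (4.1), if $\hat a\ne a$, then either $|E|>m/16$ or some $F_j$ occurs.

**The server makes few errors.** For uniform $X$, accuracy and Markov's inequality give

$$\mathbb P\big[|E|>m/16\big]\le\frac{2N\alpha}{m/16}\le 64\,\alpha t .$$

By undetectability, the same bound holds in the attack, up to a negligible term.

**The server cannot aim them.** Fix $j$, and order the sets so that $I_1,\dots,I_r$ are the ones that vote on $a_j$. The event $F_j$ is the outcome of an efficient test on $(X,I_1,\dots,I_r)$. Apply Lemma B.2 twice with $\ell=r$: first remove all the other targets, and then append $m-r$ further copies of $e_j$. Up to a negligible term, we may therefore compute the probability of $F_j$, still defined by $I_1,\dots,I_r$, under

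$$(X,I_1,\dots,I_m)\leftarrow\mathrm{Plant}(\underbrace{e_j,\dots,e_j}_{m}).$$

Now all targets are equal, and the server's input is only $X$ and $a$. Hence, conditioned on $X$, $E$ and the *unordered* family $\{I_1,\dots,I_m\}$, the order of the sets is uniform.

If $|E|\le m/16$, then by disjointness $E$ meets at most $1/16$ of the sets. Any specified $\lceil r/2\rceil$ of $I_1,\dots,I_r$ form a sample without replacement from the family, so they all meet $E$ with probability at most $16^{-r/2}$. There are at most $2^r$ ways to specify them. Thus, in the attack,

$$\mathbb P[F_j]\le 2^r\cdot16^{-r/2}+\mathrm{negl}(d)=2^{-r}+\mathrm{negl}(d).$$

This is negligible because $r\ge\log^2 d$. A union bound over $j\in[d]$ gives $\mathbb P[\hat a\ne a]\le64\,\alpha t+\mathrm{negl}(d)$. □

*Proof of Corollary 4.3.* Take $N=d^{1+1.7\varepsilon}$ and $t=d^{\varepsilon/10}$. Deleting columns gives $\mathrm{XOR}(N,d,t)$. For large $d$ we have $rdt=O(d^{1+0.1\varepsilon}\log^2d)\le N$. Theorem 4.2 applies, with $n=2d^{1+1.7\varepsilon}$ and $\alpha t=d^{-1/2-0.9\varepsilon}=o(1)$. □

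### B.4 On the Parameters

**Larger error rates.** Appendix F.7 of Ghazi et al. (2027) suggests that additional blocks might handle $\alpha=d^{-\varepsilon}$ or inverse-polylogarithmic $\alpha$. Theorem 4.2 gives both with one block. Under the assumption of Corollary 4.3, it covers every $\alpha=o(d^{-\varepsilon/10})$. If Planted XOR is instead assumed with $t=\lceil\log d\rceil$, it covers every $\alpha=o(1/\log d)$.

**Fewer columns.** The same appendix asks whether the number of columns in the assumption can be an arbitrarily small power of the number of rows. For any constant $\kappa\in(0,1)$, Theorem 4.2 applies with $N=\lceil d^{1/\kappa}\rceil$ and any $t\le N/(rd)$. The assumption then has at most $N^\kappa$ columns, and the attack makes $2N$ queries.

**Constant error rates.** Under Definition 3.1, recovery with probability $1-o(1)$ requires $\alpha=o(1)$. For $\alpha\le1/2$, consider a server that with probability $2\alpha$ answers the whole batch with fair coins, and otherwise answers correctly. It is $\alpha$-accurate, and on a uniform $a$ every adversary fails with probability at least $2\alpha(1-2^{-d})$. This example does not rule out an attack for constant $\alpha$ with constant success probability, or one against servers that are accurate with high probability.
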